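\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Prune}{\textsc{Prune}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\title{A Polynomial-Time Algorithm for Agnostic Robust Learning\\ of Wide Neural Networks and Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a classifier whose adversarially robust risk competes with that of the best neural network, under an arbitrary distribution on the unit ball and with arbitrary label noise. Efficient algorithms for this task were known for a single halfspace. We give one for networks with $k$ first-layer units and unrestricted upper layers, where the competing network is required to have a margin $\theta$ at its first layer. For $\ell_p$ perturbations with $1<p<\infty$, the algorithm achieves excess robust risk $\epsilon$, with no loss in the radius, in time $d\,(2k/\epsilon)^{\poly(1/\theta)}$. In the Euclidean case we reduce the exponent to $O(\theta^{-2}\log(2/\theta))$, which is optimal up to the logarithm. For intersections of $k$ halfspaces with a margin, this replaces a quasi-polynomial bound for agnostic learning by a polynomial one, and the output is robust as well. We also determine when such guarantees are possible. They hold for every B-convex family of norms, while every other family needs exponentially many examples in $k$. Under $\ell_\infty$ perturbations, assuming local pseudorandom generators of linear stretch, even one-hidden-layer ReLU networks with bounded weights and a constant margin cannot be learned robustly in polynomial time, although their ordinary learning is easy.
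\end{abstract}

\section{Introduction}

We are interested in the computational cost of learning a classifier that stays correct when its input is perturbed by an adversary. We work in the agnostic, distribution-free setting: the inputs lie in the unit ball of a norm, the perturbations are measured in the same norm, and nothing else is assumed about the data. The statistical side of this problem is well developed \citep[e.g.,][]{MHS19,HS26}, but efficient algorithms are scarce. \citet{DKM19,DKM20} showed that one can compete with the best robust \emph{halfspace} in polynomial time, given a fixed slack in the margin, and they left the extension to richer classes open. For neural networks there is an additional obstacle, since even evaluating the robust loss of a given network is a nonconvex problem. The kernel methods that learn norm-bounded networks in the ordinary sense \citep{ZLJ16,GKKT17} do not guarantee that their output is robust at the radius of the network they compete with.

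In this paper we show that \emph{for every fixed margin and every $\ell_p$ norm with $1<p<\infty$, neural networks can be learned robustly and agnostically in time polynomial in the dimension, the width and the inverse accuracy}. The depth and the activation functions are unrestricted, and the learner needs no attack oracle. Its guarantee holds at the same radius as that of the competitor and with no multiplicative loss in the risk. The number of examples does not depend on the dimension.

The result is new already for intersections of $k$ halfspaces in Euclidean space. \citet{CKKMS26} compete with the best $\gamma$-robust such polyhedron in time $\poly(d)\,k^{\poly(\log k/(\gamma\epsilon))}$, and they bound the ordinary error of their output. We obtain time $\poly(d)\,(2k/\epsilon)^{O(\gamma^{-2}\log(2/\gamma))}$, and we bound the robust risk of the output at radius $0.99\gamma$. Other algorithms for polyhedra with a margin \citep{AV99,KS08,PV26} are designed for ordinary learning without label noise.

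Our method is a nearest neighbor rule, applied after a smallest set of conflicting examples is deleted. This rule is known \citep{GKK14,WJC18,YRWC20}, but in the original norm it needs exponentially many examples in $d$. We run it in a weaker \emph{seminorm that is built from unlabeled data}. The seminorm is weak enough that the unit ball has a cover of polynomial size. It is also strong enough to keep apart almost all the examples that an unknown robust network keeps apart. Both properties follow from sparsifying linear combinations by sampling their terms with probabilities proportional to the magnitudes of the coefficients.

We complement the algorithm by two kinds of lower bounds. The first is statistical, and shows that our assumption on the norm is necessary. The second is computational, and concerns $\ell_\infty$ perturbations. Tasks that are easy to learn but hard to learn robustly were constructed by \citet{BLPR19} and \citet{DNV19}, but, as \citet{DKM20} remark, they do not correspond to natural concept classes. The hardness result of \citet{ADV19} for quadratic classifiers applies to proper learning. We obtain a separation for one-hidden-layer ReLU networks that holds against all polynomial-time learners, under a cryptographic assumption.

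Efficient robust learning has also been studied in other models. \citet{MGDS20} treat halfspaces with random label noise. \citet{LV25} learn halfspaces under log-concave marginals by a classifier of small boundary volume; see \citet{LMV26} for further work on guarantees of this type.

Section~\ref{sec:prelim} defines the problem. The general algorithm is given in Section~\ref{sec:main}, and a faster version for the Euclidean norm in Section~\ref{sec:euclid}. Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}
\label{sec:prelim}

Let $\|\cdot\|$ be a norm on $\R^d$ with unit ball $B$, and let $\|\cdot\|_*$ be the dual norm, with unit ball $B_*$. The learner receives independent examples from a distribution $D$ on $B\times\{\pm1\}$.\footnote{All sets and maps are assumed to be measurable. Running times of our algorithms count operations on real numbers.} The \emph{robust risk} of $h:\R^d\to\{\pm1\}$ at radius $r$ is
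\[
R_r(h)=D\{(x,y): h(z)\ne y \text{ for some } z \text{ with } \|z-x\|\le r\}.
\]
A \emph{network of width $k$} is a classifier $x\mapsto c(Wx)$, where $W$ is a matrix with rows $w_1,\dots,w_k\in B_*$ and $c:\R^k\to\{\pm1\}$ is an arbitrary function. The function $c$ contains the biases, the activations and all further layers. Fix a radius $r\in[0,1]$ and a margin $\theta\in(0,1]$, and define
\[
A(W,c)=\bigl\{(x,y)\in B\times\{\pm1\}:\ c(W(x+\xi)+e)=y \text{ whenever } \|\xi\|\le r,\ \|e\|_\infty\le\theta\bigr\}.
\]
Thus the margin is measured by perturbing the first layer, in the spirit of \citet{WM20}. Let $\opt$ be the infimum of $D(A(W,c)^{\mathsf c})$ over all networks of width $k$. Given $k,r,\theta$ and $\epsilon\in(0,1)$, our goal is to return, with probability at least $0.9$, a classifier $h$ such that
\begin{equation}
\label{eq:goal}
R_r(h)\le \opt+\epsilon .
\end{equation}

Two familiar benchmarks are at least as large as $\opt$. First, suppose that $c=\sgn F$, where $F$ is $L$-Lipschitz with respect to $\|\cdot\|_\infty$. Then $\opt$ is at most the robust margin risk
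\[
D\Bigl\{(x,y):\min_{\|z-x\|\le r} yF(Wz)\le L\theta\Bigr\}.
\]
For networks with ReLU, sigmoid or max-pooling units, one may take for $L$ the product, over the upper layers, of the largest $\ell_1$-norm of a row of weights.

Second, let $h_Q$ be the classifier that is positive exactly on the polyhedron $Q=\{x:\ip{w_i,x}\le b_i,\ i\le k\}$, where $\|w_i\|_*=1$. If $r<\gamma\le1$ and $\theta=(\gamma-r)/2$, then
\begin{equation}
\label{eq:poly}
\opt\le R_\gamma(h_Q).
\end{equation}
To see this, let $c(a)=+1$ if and only if $a_i\le b_i-\theta$ for all $i$. A positive example on which $h_Q$ is $\gamma$-robust has $\ip{w_i,x}\le b_i-r-2\theta$ for all $i$, so it lies in $A(W,c)$. For a negative example on which $h_Q$ is $\gamma$-robust, every $\xi$ with $\|\xi\|\le r$ has $\ip{w_i,x+\xi}>b_i$ for some $i$, so this example lies in $A(W,c)$ too.

We access the norm through a fixed \emph{norming map} $J:\R^d\to B_*$, which satisfies $\ip{J(x),x}=\|x\|$. For $\ell_p$ with $1<p<\infty$, it is given by $J(x)_j=\sgn(x_j)(|x_j|/\|x\|_p)^{p-1}$ and $J(0)=0$. Throughout the paper we put
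\[
\kappa=\theta/11 .
\]
We call a positive integer $s$ \emph{admissible} if the mean $\bar\zeta$ of $s$ independent copies of any random vector $\zeta\in B$ satisfies $\E\|\bar\zeta-\E\zeta\|\le\kappa$, and the same holds for $B_*$ and $\|\cdot\|_*$. For $1<p<\infty$, the space $\ell_p$ and the Schatten $p$-class have Rademacher type $\min(p,2)$ \citep[see][]{TJ74}. By symmetrization, they have an admissible $s=O_p(\theta^{-\max(p,\,p/(p-1))})$ in every dimension.

More generally, call $x_1,\dots,x_n\in B$ an \emph{$\ell_1$-system} if $\|\sum_i a_ix_i\|\ge\frac12\sum_i|a_i|$ for all real $a_i$. A family of finite-dimensional normed spaces is \emph{B-convex} if the sizes of the $\ell_1$-systems in its members are bounded \citep{Beck62,Giesy66}. Such a family has a common admissible $s=\poly(1/\theta)$ \citep{Pisier73}. We recall the argument in Section~\ref{sec:type} in the appendix.

For a finite set $Y$, let $\aco(Y)$ be the convex hull of $Y\cup(-Y)$. Let $\Av(Y)$ be the set of averages of $s$ elements of $Y\cup(-Y)$, with repetitions allowed, so that $|\Av(Y)|\le(2|Y|)^s$. If $s$ is admissible and $Y\subset B$ or $Y\subset B_*$, then, in the corresponding norm,
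\begin{equation}
\label{eq:maurey}
\text{every point of $\aco(Y)$ is within distance $\kappa$ of a point of $\Av(Y)$.}
\end{equation}
Indeed, it suffices to sample $s$ terms of the convex combination according to their coefficients. This is Maurey's empirical method \citep{Pisier81}.

\section{The new approach}
\label{sec:main}

We make no attempt to recover the network. We only use the following consequence of its robustness, in which the upper layers no longer appear. The proofs for this section are in Section~\ref{sec:proofs} in the appendix.

\begin{proposition}
\label{prop:witness}
Let $(x,+1),(x',-1)\in A(W,c)$ and $v=(x-x')/2$. Then some $u\in\aco\{w_1,\dots,w_k\}$ satisfies
\[
\ip{u,v}>r\|u\|_*+\theta .
\]
\end{proposition}

In particular, $\|x-x'\|>2r+2\theta$. The useful point is that all these distances are witnessed by functionals from one small set. We first show how to learn in a seminorm that preserves the distances and has small covers, and then how to find such a seminorm.

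\subsection{A pruned nearest neighbor rule}

Algorithm~\ref{alg:prune} is the rule of \citet{GKK14}, which was used for robust classification by \citet{WJC18} and \citet{YRWC20}. Its graph is bipartite, so a minimum vertex cover can be found in polynomial time by computing a maximum matching.

\begin{algorithm}[ht]
\caption{$\Prune(|\cdot|,\tau,S)$}
\label{alg:prune}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a seminorm $|\cdot|$, a threshold $\tau>0$, a labeled sample $S$.
\STATE Join two examples of $S$ if their labels differ and their distance in $|\cdot|$ is at most $\tau$.
\STATE Delete a minimum vertex cover. Let $S_y$ be the set of remaining inputs with label $y$.
\STATE Let $\delta_y(z)=\min\{\tau,\min_{x\in S_y}|z-x|\}$, with $\delta_y=\tau$ if $S_y$ is empty.
\STATE \textbf{return} $g=(\delta_{-1}-\delta_{+1})/2$.
\end{algorithmic}
\end{algorithm}

The function $g$ is $1$-Lipschitz with respect to $|\cdot|$. Hence $yg(x)>\rho$ certifies that $\sgn g$ equals $y$ at all points within $|\cdot|$-distance $\rho$ of $x$.

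\begin{proposition}
\label{prop:prune}
Let $\rho\ge0$, $\beta>0$ and $\tau=2\rho+2\beta$. Suppose that $T\subset B$ can be partitioned into at most $P$ sets of $|\cdot|$-diameter at most $\beta$. Suppose also that $A'\subset B\times\{\pm1\}$ satisfies $|x-x'|>\tau$ whenever $(x,+1),(x',-1)\in A'$. If $S$ consists of $n$ independent examples, then $g=\Prune(|\cdot|,\tau,S)$ satisfies
\[
\E\Bigl[\bigl(D\{yg(x)\le\rho\}-D(A'^{\,\mathsf c})\bigr)_+\Bigr]\le D\{x\notin T\}+2\sqrt{P/n}.
\]
\end{proposition}

\subsection{Application to neural networks}

\paragraph{Choosing the seminorm.}
A finite set $V\subset B_*$ defines the seminorm $|x|_V=\max_{u\in V}|\ip{u,x}|$. Since $|x|_V\le\|x\|$, robustness in this seminorm implies robustness in the original norm. We take for $V$ the norming functionals of all signed averages of $s$ points from an unlabeled sample. On the sample, these functionals can imitate every element of the dual ball.

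\begin{lemma}
\label{lem:approx}
Let $s$ be admissible, let $Y\subset B$ be finite and nonempty, and let $V=J(\Av(Y))$. For every $u\in B_*$ there is a $\hat u\in\Av(V)$ such that $|\ip{u-\hat u,x}|\le3\kappa$ for all $x\in Y$. Moreover, $|\Av(V)|\le(4|Y|)^{s^2}$. The same statements hold with the roles of the norm and its dual exchanged.
\end{lemma}

The lemma is a version of an argument used for the duality of metric entropy \citep[see][]{AMST04}. We apply it twice. In the stated direction, it shows that $|\cdot|_V$ retains the witnesses of Proposition~\ref{prop:witness}. In the opposite direction, applied to $V$, it gives a small cover of $B$ in $|\cdot|_V$. The resulting method is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Robust learning in a data-dependent seminorm}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $k,r,\theta,\epsilon$, an admissible $s$, the norming map $J$.
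\STATE Set $\alpha=\epsilon/(4(2k)^s)$. Let $m\ge s^2$ be the least integer with $(2k)^s(4m)^{s^2}e^{-\alpha(m-s^2)}\le0.05$.
\STATE Draw a sample $Y$ of $m$ unlabeled inputs and compute $V=J(\Av(Y))$.
\STATE Set $P=(4|V|)^{s^2}$ and draw a fresh labeled sample $S$ of size $n=\lceil 6400P/\epsilon^2\rceil$.
\STATE \textbf{return} $h=\sgn g$, where $g=\Prune(|\cdot|_V,\,2r+12\kappa,\,S)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every norm, every admissible $s$ and every distribution $D$ on $B\times\{\pm1\}$, with probability at least $0.9$ the output of Algorithm~\ref{alg:main} satisfies
\[
R_r(h)\le D\{yg(x)\le r\}\le\opt+\epsilon .
\]
The algorithm uses $(2k/\epsilon)^{O(s^4)}$ examples and calls to $J$. Both training and evaluating $h$ take $d\,(2k/\epsilon)^{O(s^4)}$ further operations.
\end{theorem}

\paragraph{Consequences.}
The middle term in Theorem~\ref{thm:main} is the probability that an easily checked certificate fails. So the \emph{certified} accuracy of $h$ competes with the true robust margin accuracy of the network, for which no certificate was assumed. Inserting the bounds on $s$ and using~\eqref{eq:poly} gives the following.

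\begin{corollary}
\label{cor:main}
Fix a B-convex family of norms with efficiently computable norming maps, such as $\ell_p$ for a fixed $1<p<\infty$. Then~\eqref{eq:goal} can be achieved with $(2k/\epsilon)^{\poly(1/\theta)}$ examples, in time $\poly(d)\,(2k/\epsilon)^{\poly(1/\theta)}$. For $r<\gamma\le1$, the same bounds with $\theta=(\gamma-r)/2$ suffice to achieve $R_r(h)\le\inf_Q R_\gamma(h_Q)+\epsilon$, where $Q$ ranges over the intersections of $k$ halfspaces.
\end{corollary}

\section{Example: Euclidean perturbations}
\label{sec:euclid}

For the Euclidean norm, Theorem~\ref{thm:main} gives an exponent of order $\theta^{-8}$. In this section we reduce it to nearly $\theta^{-2}$, by using the seminorm $x\mapsto\|Gx\|$ for a Gaussian matrix $G$ with few rows.

Random projections are a standard tool for learning with a margin \citep{AV99}, and for $r=0$ a single projection would suffice. For $r>0$ it does not, because the adversary can move in a direction that $G$ stretches by a factor growing with $d$. However, among $\poly(d)$ independent projections, every direction is stretched by only a small fraction. This property was used for adaptive distance estimation by \citet{CN20}. We therefore train one rule for each projection and let the rules vote. A majority vote could double the risk, so we tune the threshold of the vote, as in \citet{KKMS08}. The procedure is Algorithm~\ref{alg:vote}, where $C$ is a sufficiently large universal constant.

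\begin{algorithm}[ht]
\caption{Voting over random projections}
\label{alg:vote}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $k,r,\theta,\epsilon$.
\STATE Set $\eta=\epsilon/105$, $N=\lceil C\kappa^{-2}\log(2k/\eta)\rceil$, $P=\lceil(1+8/\kappa)^N\rceil$, $K=\lceil Cd^2/\eta^2\rceil$.
\STATE Draw a labeled sample $S$ of size $n=\lceil4P/\eta^2\rceil$.
\FOR{$j=1$ to $K$}
\STATE Draw $G_j\in\R^{N\times d}$ with independent $\mathcal N(0,1/N)$ entries.
\STATE $g_j=\Prune(\|G_j\cdot\|,\,2r+4\kappa,\,S)$.
\ENDFOR
\STATE Let $\pi(z)=\frac1K|\{j:g_j(z)>0\}|$ and $\phi(x,y)=2\eta+\frac1K|\{j:yg_j(x)\le r+\kappa\}|$.
\STATE Let $\ell_t(x,+1)=\mathbf 1\{t>1-\phi(x,+1)\}$ and $\ell_t(x,-1)=\mathbf 1\{t\le\phi(x,-1)\}$.
\STATE Choose $t\in[0,1]$ to minimize the mean of $\ell_t$ on $\lceil C/\eta^2\rceil$ fresh examples.
\STATE \textbf{return} $h_t$, where $h_t(z)=+1$ if and only if $\pi(z)\ge t$.
\end{algorithmic}
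\end{algorithm}

\begin{theorem}
\label{thm:euclid}
For the Euclidean norm, Algorithm~\ref{alg:vote} achieves~\eqref{eq:goal} with probability at least $0.9$. It uses $M=(2k/\epsilon)^{O(\theta^{-2}\log(2/\theta))}$ examples, and both training and evaluation take time $\poly(d,M)$.
\end{theorem}

The classifier is deterministic, and the adversary may know all the matrices $G_j$. Together with~\eqref{eq:poly}, the theorem gives the bound for polyhedra stated in the introduction.

\subsection{Correctness of the voting procedure}

We now prove Theorem~\ref{thm:euclid}. The resource bounds follow from the choice of parameters. For the risk bound we use the matrix deviation inequality \citep{LMPV17}. It states that if $G$ is distributed as $G_j$, $H\subset B$ and $a\ge0$, then with probability at least $1-2e^{-a^2}$,
\[
\sup_{u\in H}\bigl|\|Gu\|-\|u\|\bigr|\le\frac{C_0}{\sqrt N}\Bigl(\E\sup_{u\in H}|\ip{\zeta,u}|+a\Bigr),
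\]
where $\zeta$ is a standard Gaussian vector and $C_0$ is a universal constant.

Fix a network such that $A=A(W,c)$ satisfies $D(A^{\mathsf c})\le\opt+\eta$. Say that $G$ \emph{preserves} $x\in B$ if $|\|Gu\|-\|u\||\le\kappa$ for all $u\in\aco\{w_1,\dots,w_k,x\}$. For this set the expectation above is at most $\sqrt{2\log(2k+2)}$. So each fixed $x$ is preserved with probability at least $1-\eta$.

\paragraph{A single projection.}
Let $T$ be the set of points preserved by $G$, and let $A'=\{(x,y)\in A:x\in T\}$. For $x\in T$ and $u\in\aco\{w_1,\dots,w_k\}$, the map $G$ changes the squared norm of each of $(u\pm x)/2$ by at most $3\kappa$. By polarization, $|\ip{Gu,Gx}-\ip{u,x}|\le6\kappa$.

Take $(x,+1),(x',-1)\in A'$, and let $u,v$ be as in Proposition~\ref{prop:witness}. Then
\[
\ip{Gu,Gv}>r\|u\|+\theta-6\kappa=r\|u\|+5\kappa .
\]
If $\|Gv\|\le r+2\kappa$, the left side would be at most $(\|u\|+\kappa)(r+2\kappa)\le r\|u\|+4\kappa$. Hence $\|G(x-x')\|>2r+4\kappa$.

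The set $G(T)$ lies in the ball of radius $2$ in $\R^N$, which can be partitioned into at most $P$ sets of diameter at most $\kappa$. Conditionally on $G$, Proposition~\ref{prop:prune} therefore applies with $\rho=r+\kappa$ and $\beta=\kappa$. We have $D(A'^{\,\mathsf c})\le D(A^{\mathsf c})+D\{x\notin T\}$, $\E D\{x\notin T\}\le\eta$ and $2\sqrt{P/n}\le\eta$. Thus, for every $j$,
\[
\E\Bigl[\bigl(D\{yg_j(x)\le r+\kappa\}-D(A^{\mathsf c})\bigr)_+\Bigr]\le3\eta .
\]
Averaging over $j$ and applying Markov's inequality, with probability at least $0.97$ we get
\begin{equation}
\label{eq:phi}
\int\phi\,dD\le 2\eta+D(A^{\mathsf c})+100\eta\le\opt+103\eta .
\end{equation}

\paragraph{All perturbations at once.}
For a fixed unit vector $\xi$, the event $\|G\xi\|>1+\kappa$ has probability at most $\eta$. This event is a halfspace in the matrix $G^\top G$. As $\xi$ varies, these events form a class of VC dimension at most $d^2+1$. By uniform convergence, with probability at least $0.97$, every unit vector $\xi$ has $\|G_j\xi\|>1+\kappa$ for at most $2\eta K$ indices $j$.

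Assume this, and let $\|z-x\|\le r$. Then $|g_j(z)-g_j(x)|\le r+\kappa$ for all but $2\eta K$ indices, so $yg_j(z)>0$ for all but $\phi(x,y)K$ indices. This gives $1-\phi(x,+1)\le\pi(z)\le\phi(x,-1)$. Consequently $R_r(h_t)\le\int\ell_t\,dD$ for every $t$.

\paragraph{The threshold.}
Since $\int_0^1\ell_t(x,y)\,dt\le\phi(x,y)$, some $t$ has $\int\ell_t\,dD\le\int\phi\,dD$. The class $\{\ell_t\}$ has VC dimension at most $2$, because it is monotone in $t$ for each label. So with probability at least $0.97$, all its empirical means are within $\eta$ of their expectations. When the three events hold, \eqref{eq:phi} shows that the chosen threshold satisfies $R_r(h_t)\le\opt+105\eta=\opt+\epsilon$. \qed

\section{Lower bounds}
\label{sec:lower}

In this section we examine the dependence of our results on the margin and on the norm. Both theorems are proved in Section~\ref{sec:proofs}.

\subsection{Sample size}

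\begin{theorem}
\label{thm:samples}
Let $r\le1/4$, $\theta\le1/5$ and $\epsilon\le0.1$. Consider any algorithm that achieves~\eqref{eq:goal} with probability at least $0.9$ for all distributions with $\opt=0$. The number of examples it needs is at least
\begin{enumerate}
\item[(a)] $\frac12k^{t/4}$ in $\ell_p^k$, if $1\le p<\infty$, $t=\lfloor(5\theta)^{-p}\rfloor$ and $k\ge64t^2$;
\item[(b)] $k^{\Omega(\log k)}$ in $\ell_1^k$, for all large $k$;
\item[(c)] $2^{k-1}$ in $\ell_\infty^k$, and in every space that contains an $\ell_1$-system of size $2^k$.
\end{enumerate}
\end{theorem}

Part (a) shows that the exponent of $k$ in Theorem~\ref{thm:euclid} is optimal up to the factor $\log(2/\theta)$. Parts (b) and (c), with Corollary~\ref{cor:main}, show that networks with a fixed small margin can be learned robustly under $\ell_p$ in time $\poly(d,k,1/\epsilon)$ \emph{if and only if} $1<p<\infty$. Part (c) also gives a dichotomy for arbitrary families of norms. The worst-case sample complexity over the family is polynomial in $k$ if the family is B-convex, and at least exponential in $k$ otherwise.

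\subsection{Running time under $\ell_\infty$ perturbations}

Theorem~\ref{thm:samples} uses the freedom in the upper layers. One might hope that simple networks remain learnable under $\ell_\infty$. Consider the class of functions
\begin{equation}
\label{eq:relu}
f(z)=\sum_{i=1}^k a_i\max\{0,\ip{w_i,z}+b_i\},\qquad \sum_{i=1}^k|a_i|\le1,\quad \|w_i\|_1+|b_i|\le1 .
\end{equation}
We assume the existence of a \emph{local pseudorandom generator of linear stretch}. This is an efficiently computable family of maps $\Gamma:\{\pm1\}^n\to\{\pm1\}^{8n}$ in which every output bit depends on $O(1)$ input bits, and whose output on a uniform seed is indistinguishable from uniform by circuits of polynomial size. Any constant stretch factor above $1$ can be raised to $8$ by composition. \citet{AIK08} construct such generators from an assumption of \citet{Ale03} on noisy sparse linear equations.

\begin{theorem}
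\label{thm:hard}
Suppose that a local pseudorandom generator of linear stretch exists. Then there are constants $\theta_0,C_1>0$ for which no polynomial-time algorithm solves the following task. The algorithm receives examples from a distribution on $[-1,1]^d\times\{\pm1\}$. It is promised that some $f$ of the form~\eqref{eq:relu}, with $k\le C_1d$, almost surely satisfies
\[
yf(z)>\theta_0\quad\text{for all $z$ with }\|z-x\|_\infty\le0.9 .
\]
With probability at least $0.9$, it must return a classifier $h$ that can be evaluated in polynomial time and has $R_{1/2}(h)\le0.1$.
\end{theorem}

Under the same promise, ordinary learning takes polynomial time. The ReLU can be approximated within $\theta_0/2$ on $[-1,1]$ by a polynomial of constant degree, so the labels are the signs of a polynomial of constant degree, and linear programming applies. Robust learning is also possible from $\poly(d)$ examples if time is unlimited. Rounding the parameters in~\eqref{eq:relu} gives a class of size $\exp(\poly(d))$ that contains a network of zero robust risk. The obstacle in Theorem~\ref{thm:hard} is therefore the computational cost of robustness itself.

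\section{Conclusion}

We showed that wide neural networks and polyhedra with a fixed margin can be learned robustly and agnostically in polynomial time, under any distribution on the unit ball. The main device is a seminorm in which nearest neighbor classification is both efficient and robust. B-convexity characterizes the norms for which a dimension-free polynomial bound is possible, and under $\ell_\infty$ there is a conditional computational barrier even for one hidden layer.

Some quantitative questions remain. The exponent is nearly optimal for the Euclidean norm, but for other $\ell_p$ norms our upper and lower bounds on it differ polynomially. The sample lower bounds concern unrestricted upper layers, so smaller exponents may be possible for polyhedra. Finally, the reduction behind Theorem~\ref{thm:hard} does not apply to learners that give up more than half of the radius.

\appendix

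\section{Proofs}
\label{sec:proofs}

We first prove the three auxiliary statements of Section~\ref{sec:main}, then Theorem~\ref{thm:main}, and finally the lower bounds.

\begin{proof}[Proof of Proposition~\ref{prop:witness}]
The set $Z=\{W\xi+e:\|\xi\|\le r,\ \|e\|_\infty\le\theta\}$ is compact and convex. If $Wv=W\xi+e$ for such $\xi$ and $e$, then
\[
W(x-\xi)-e=W(x+x')/2=W(x'+\xi)+e ,
\]
and $c$ would have to take both values at this point. Hence $Wv\notin Z$. By strict separation, there is a $\lambda\in\R^k$ with $\|\lambda\|_1=1$ such that
\[
\ip{\lambda,Wv}>\max_{a\in Z}\ip{\lambda,a}=r\|W^\top\lambda\|_*+\theta .
\]
Take $u=W^\top\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prune}]
Call the product of a set of the partition with a label an \emph{atom}. There are at most $2P$ atoms. Suppose that $(x,y)$ lies in an atom containing an example $(\tilde x,y)$ that was not deleted. Then $\delta_y(x)\le\beta$. Every $x'\in S_{-y}$ has $|\tilde x-x'|>\tau$, so $\delta_{-y}(x)>\tau-\beta$. It follows that $yg(x)>(\tau-2\beta)/2=\rho$.

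Let $E$ be the union of the atoms that contain no remaining example. We have shown that
\[
D\{yg(x)\le\rho\}\le D\{x\notin T\}+D(E).
\]
Let $\hat D$ be the empirical distribution of $S$. All examples in $E$ were deleted. The examples outside $A'$ form a vertex cover, so at most $n\hat D(A'^{\,\mathsf c})$ examples were deleted. Therefore $\hat D(E)\le\hat D(A'^{\,\mathsf c})$, and
\[
D(E)-D(A'^{\,\mathsf c})\le\sum_{\text{atoms }a}|D(a)-\hat D(a)|+|\hat D(A'^{\,\mathsf c})-D(A'^{\,\mathsf c})| .
\]
The sum has expectation at most $\sum_a\sqrt{D(a)/n}\le\sqrt{2P/n}$. The last term has expectation at most $1/(2\sqrt n)$. Their total is at most $2\sqrt{P/n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Given $a\in\aco(Y)$, use~\eqref{eq:maurey} to choose $\bar a\in\Av(Y)$ with $\|a-\bar a\|\le\kappa$. Since $\|u-J(\bar a)\|_*\le2$,
\[
\ip{u-J(\bar a),a}\le\ip{u,\bar a}-\|\bar a\|+2\kappa\le2\kappa .
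\]
By the minimax theorem, a single $u'\in\aco(V)$ satisfies $\ip{u-u',a}\le2\kappa$ for all $a\in\aco(Y)$. This set is symmetric, so $|\ip{u-u',x}|\le2\kappa$ for all $x\in Y$. By~\eqref{eq:maurey} in the dual norm, some $\hat u\in\Av(V)$ has $\|u'-\hat u\|_*\le\kappa$, which proves the first claim. Also, $|\Av(V)|\le(2(2|Y|)^s)^s\le(4|Y|)^{s^2}$. The definition of admissibility is symmetric in the two norms, so the proof applies with their roles exchanged, using any norming map of the dual norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Before drawing any examples, fix a network such that $A=A(W,c)$ has $D(A^{\mathsf c})\le\opt+\epsilon/4$.

\emph{Step 1: finitely many witnesses.}
Let $U$ consist of the nonzero elements of $\Av(\{w_1,\dots,w_k\})$, rescaled to have dual norm $1$. Then $|U|\le(2k)^s$. Take $(x,+1),(x',-1)\in A$, and let $u,v$ be as in Proposition~\ref{prop:witness}. By~\eqref{eq:maurey}, some $\bar u\in\Av(\{w_1,\dots,w_k\})$ has $\|u-\bar u\|_*\le\kappa$. As $\|v\|\le1$ and $r\le1$,
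\[
\ip{\bar u,v}>r\|\bar u\|_*+\theta-2\kappa=r\|\bar u\|_*+9\kappa .
\]
In particular, $0<\|\bar u\|_*\le1$. Dividing by $\|\bar u\|_*$ gives
\begin{equation}
\label{eq:U}
\max_{u\in U}\ip{u,x-x'}>2r+18\kappa .
\end{equation}

\emph{Step 2: the seminorm retains the witnesses.}
We use a sample compression argument \citep{LW86}. Each element $\hat u$ of $\Av(V)$ is determined by a choice of signs and of at most $s^2$ indices into the sample $Y$. There are at most $(4m)^{s^2}$ such choices. Fix one of them and fix $u\in U$. Condition on the indexed sample points, which determines $\hat u$. If
\[
D\{|\ip{u-\hat u,x}|>3\kappa\}>\alpha ,
\]
then all the other sample points avoid this event with probability at most $e^{-\alpha(m-s^2)}$.

Now take a union bound over the choices and over $U$. By the definition of $m$ and Lemma~\ref{lem:approx}, with probability at least $0.95$ every $u\in U$ has a $\hat u\in\Av(V)$ with $D\{|\ip{u-\hat u,x}|>3\kappa\}\le\alpha$. Fix a sample $Y$ for which this holds, and put
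\[
A'=\{(x,y)\in A:\ |\ip{u-\hat u,x}|\le3\kappa\text{ for all }u\in U\}.
\]
Then $D(A'^{\,\mathsf c})\le D(A^{\mathsf c})+\alpha|U|\le\opt+\epsilon/2$. Every $\hat u\in\Av(V)$ satisfies $\ip{\hat u,\cdot}\le|\cdot|_V$. So~\eqref{eq:U} implies that $|x-x'|_V>2r+12\kappa$ whenever $(x,+1),(x',-1)\in A'$.

\emph{Step 3: the seminorm has a small cover.}
Apply Lemma~\ref{lem:approx}, with the roles exchanged, to $V\subset B_*$. It gives a set of at most $P=(4|V|)^{s^2}$ points such that every $x\in B$ is within $|\cdot|_V$-distance $3\kappa$ of one of them. Hence $B$ can be partitioned into at most $P$ sets of diameter at most $6\kappa$. This partition is used only in the analysis.

\emph{Step 4: the risk and the cost.}
Apply Proposition~\ref{prop:prune} with $T=B$, $\rho=r$ and $\beta=6\kappa$. Its right side is at most $\epsilon/40$. By Markov's inequality, with probability at least $0.95$ over $S$,
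\[
D\{yg(x)\le r\}\le D(A'^{\,\mathsf c})+\epsilon/2\le\opt+\epsilon .
\]
Since $|\cdot|_V\le\|\cdot\|$, the function $g$ is $1$-Lipschitz in the original norm, so $R_r(h)\le D\{yg(x)\le r\}$.

Finally, $m=O((s^2/\alpha)\log(s/\alpha))=(2k/\epsilon)^{O(s)}$. Thus $|V|\le(2m)^s=(2k/\epsilon)^{O(s^2)}$, and $P$ and $n$ are at most $(2k/\epsilon)^{O(s^4)}$. One evaluation of $|\cdot|_V$ costs $O(d|V|)$ operations. Algorithm~\ref{alg:prune} needs $O(n^2)$ such evaluations and one bipartite matching, and evaluating $g$ needs at most $n$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Suppose that we have $x_1,\dots,x_M\in B$ and a matrix $W$ with $k$ rows in $B_*$ such that the sets
\[
\{W(x_a+\xi)+e:\|\xi\|\le r,\ \|e\|_\infty\le\theta\},\qquad a=1,\dots,M,
\]
are pairwise disjoint. Then every labeling of these points has $\opt=0$. Take the uniform distribution on them and a uniformly random labeling. A learner that sees at most $M/2$ examples has expected error at least $1/4$. But~\eqref{eq:goal} would make its expected error at most $0.9\cdot0.1+0.1<1/4$. So it suffices to construct such points.

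For (a) and (b) we need a family of $t$-subsets of $\{1,\dots,k\}$, where $k\ge64t^2$. Let $b=\lfloor k/t\rfloor$. A Hamming ball of radius $t/2$ in $\{1,\dots,b\}^t$ has at most $2^tb^{t/2}$ elements. A greedy choice therefore gives at least $(b/4)^{t/2}\ge k^{t/4}$ words at pairwise distance at least $t/2$. View each word as choosing one element from each of $t$ disjoint blocks of size $b$. We get at least $k^{t/4}$ sets $I$ of size $t$ whose pairwise symmetric differences have size at least $t$.

(a) Take $x_I=t^{-1/p}\mathbf 1_I$, and let $W$ be the identity. Let $I\ne I'$ and $\|\xi\|_p,\|\xi'\|_p\le r$. Since $\|\xi-\xi'\|_p\le1/2$, some coordinate $j$ in the symmetric difference has $|\xi_j-\xi'_j|\le t^{-1/p}/2$. In this coordinate, $x_I+\xi$ and $x_{I'}+\xi'$ differ by at least $t^{-1/p}/2>2\theta$, as required.

(b) Take $t=\lfloor\frac14\log_2k\rfloor$ and $x_I=\mathbf 1_I/t$. Choose $W\in\{\pm1\}^{k\times k}$ so that every sign pattern on every $2t$ columns occurs in some row. A uniformly random matrix fails to have this property with probability at most $(2k)^{2t}e^{-\sqrt k}$, which is below $1$ for large $k$. For $I\ne I'$, some row agrees with the signs of $x_I-x_{I'}$ on its support. Hence $\|W(x_I-x_{I'})\|_\infty\ge1$. This suffices, because $\|W\xi+e\|_\infty\le r+\theta<1/2$.

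(c) In $\ell_\infty^k$, take the points of $\{\pm1\}^k$ and the identity matrix. In the general case, index the $\ell_1$-system as $x_\sigma$, $\sigma\in\{\pm1\}^k$. For each $i$, the functional $\sum_\sigma a_\sigma x_\sigma\mapsto\frac12\sum_\sigma a_\sigma\sigma_i$ has norm at most $1$ on the span of the system. By the Hahn--Banach theorem it extends to some $w_i\in B_*$. Then $Wx_\sigma=\sigma/2$, and we conclude as in (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We construct two indistinguishable distributions that satisfy the promise but force opposite predictions on the same perturbed inputs. The construction uses the observation of \citet{AIK08} that a local generator of linear stretch gives a constraint satisfaction problem with a constant gap.

\emph{The distributions.}
Call $\omega\in\{\pm1\}^{8n}$ \emph{far} if it agrees with every string $\Gamma(\sigma)$ in at most $3/4$ of the positions. By Hoeffding's inequality and a union bound, a uniform string is far with probability at least $1-(2/e)^n$. With $\sigma$ a uniform seed and $\omega$ a uniform far string, define four random vectors in $[-1,1]^{9n}$:
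\[
\mathsf C=(\sigma,\Gamma(\sigma)),\qquad \mathsf E=(0,\Gamma(\sigma)),\qquad \mathsf H=(\sigma/2,\Gamma(\sigma)),\qquad \mathsf F=(0,\omega).
\]
Let $d=18n$. In both $D_1$ and $D_2$ the label is uniform, and the input consists of two independent blocks, drawn afresh for each example:
\[
\begin{array}{c|cc}
 & y=+1 & y=-1\\\hline
D_1 & (\mathsf C,\mathsf E) & (\mathsf F,\mathsf C)\\
D_2 & (\mathsf C,\mathsf F) & (\mathsf E,\mathsf C)
\end{array}
\]

\emph{Both satisfy the promise.}
Let $\chi(a)=\max\{-1,\min\{1,10a\}\}$, applied coordinatewise. For a block $z$, let $\psi_j(z)$ be the multilinear extension of the Boolean function $(\sigma,\omega)\mapsto\mathbf 1\{\Gamma_j(\sigma)=\omega_j\}$, evaluated at $\chi(z)$. Put $\psi=\frac1{8n}\sum_j\psi_j$.

If $z$ is within $0.9$ of a value of $\mathsf C$, then $\chi(z)$ equals that value, so $\psi(z)=1$. If $z$ is within $0.9$ of a value $(0,\omega)$ of $\mathsf F$, then $\chi(z)=(\mu,\omega)$ for some $\mu\in[-1,1]^n$. In this case $\psi(z)$ is the expected fraction of positions where $\omega$ agrees with $\Gamma(\sigma')$, for a seed $\sigma'$ with independent bits of means $\mu_i$. Hence $\psi(z)\le3/4$.

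Each $\psi_j$ is a continuous function of $O(1)$ coordinates. Up to the choice of coordinates, it belongs to a finite list that does not depend on $n$. One-hidden-layer ReLU networks are dense in the continuous functions on a compact set \citep{LLPS93}. So each $\psi_j$ can be approximated within $1/32$, for coordinates in $[-2,2]$, by such a network of constant size and with bounded weights. Let $\tilde\psi$ be the average of these networks.

For $D_1$, apply $\tilde\psi-7/8$ to the first block. For $D_2$, apply $7/8-\tilde\psi$ to the second block. In both cases we get a network with $O(n)$ units whose margin is at least $3/32$ at every point within $0.9$ of an example. By positive homogeneity we can scale each unit so that $\|w_i\|_1+|b_i|\le1$, representing constants by a unit with $w_i=0$. The output weights then have $\ell_1$-norm $O(1)$. Dividing by a constant gives the form~\eqref{eq:relu} and a margin larger than a constant $\theta_0>0$.

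\emph{No efficient learner succeeds on both.}
When they are built from the same seed, $\mathsf H$ is within $\ell_\infty$-distance $1/2$ of both $\mathsf C$ and $\mathsf E$. Let $\mathsf Z$ consist of two independent copies of $\mathsf H$. Then $\mathsf Z$ can be coupled within distance $1/2$ to a positive input of $D_1$, and also to a negative input of $D_2$. For every classifier $h$, the robust risks under the two distributions therefore satisfy
\begin{equation}
\label{eq:two}
R^{D_1}_{1/2}(h)\ge\tfrac12\Pr[h(\mathsf Z)=-1],\qquad R^{D_2}_{1/2}(h)\ge\tfrac12\Pr[h(\mathsf Z)=+1].
\end{equation}

Let $h_i$ be the output of a polynomial-time learner on $D_i$, and draw $\mathsf Z$ independently of it. Replace every block $\mathsf E$ or $\mathsf F$ in the training sample by a block $(0,\omega)$ with $\omega$ uniform in $\{\pm1\}^{8n}$. This turns $D_1$ and $D_2$ into the same distribution. Each replacement of $\mathsf F$ changes the sample distribution by at most $(2/e)^n$ in total variation. The replacements of $\mathsf E$ cannot be detected in polynomial time, by the security of $\Gamma$ and a hybrid argument.

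Running the learner, sampling $\mathsf Z$ and evaluating the classifier all take polynomial time. Hence $\Pr[h_1(\mathsf Z)=+1]$ and $\Pr[h_2(\mathsf Z)=+1]$ differ by $o(1)$. By~\eqref{eq:two},
\[
\E R^{D_1}_{1/2}(h_1)+\E R^{D_2}_{1/2}(h_2)\ge\tfrac12-o(1).
\]
A successful learner would make each term at most $0.19$, which is impossible for large $n$.
\end{proof}

\section{Bounding the admissible $s$}
\label{sec:type}

For completeness, we recall why a B-convex family has a common admissible $s=\poly(1/\theta)$. The argument is due to \citet{Giesy66} and \citet{Pisier73}.

Suppose that no member of the family has an $\ell_1$-system of size $n_0$. Then no dual of a member has one of size $n=2^{n_0}$. Indeed, given such a system $(u_\sigma)$, the construction in Theorem~\ref{thm:samples}(c) yields $x_1,\dots,x_{n_0}\in B$ with $\ip{u_\sigma,x_i}=\sigma_i/2$, and these vectors form an $\ell_1$-system. So we may add the duals to the family and assume that no member has an $\ell_1$-system of size $n$.

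Let $a_m\le1$ be the least number such that, in every member,
\[
\E\Bigl\|\sum_{i=1}^m\varepsilon_ix_i\Bigr\|^2\le a_m\,m\sum_{i=1}^m\|x_i\|^2
\]
for all $x_1,\dots,x_m$, where the $\varepsilon_i$ are independent uniform signs. Grouping the terms into blocks and attaching an independent sign to each block shows that $a_{mm'}\le a_ma_{m'}$.

We claim that $a_n<1$. Otherwise there is a sequence of $n$-tuples with $\sum_i\|x_i\|^2=n$ for which the left side tends to $n^2$. Every signed sum has norm at most $\sum_i\|x_i\|\le n$. So the norms of all signed sums tend to $n$, and each $\|x_i\|$ tends to $1$. After rescaling, we obtain $x_1,\dots,x_n\in B$ whose signed sums all have norm at least $n-1/2$. A norming functional $u$ of $\sum_i\varepsilon_ix_i$ then satisfies $\varepsilon_i\ip{u,x_i}\ge1/2$ for every $i$. Thus the $x_i$ form an $\ell_1$-system, a contradiction.

Finally, for $s=n^j$, symmetrization gives $\E\|\bar\zeta-\E\zeta\|\le2\sqrt{a_s}\le2a_n^{j/2}$. This is at most $\kappa$ for some $j=O(\log(1/\kappa))$, with a constant depending only on the family.

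\end{document}
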